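# Gauged Neural Network: Stability of the Four-Dimensional U(1) Coulomb Phase under Translation-Invariant Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The U(1) gauged neural network, a compact lattice gauge theory with Higgs variables, is studied on the four-dimensional lattice. At large plaquette coupling, its Coulomb phase is shown to survive every sufficiently small, exponentially decaying, translation-invariant change of the energy. The change may break gauge symmetry, complex conjugation and reflection positivity. In every limit of periodic states whose sides are powers of two, some local two-point function is not summable. For smooth perturbations the plaquette field converges, along a sequence of scales and on a dense class of test functions, to a free Maxwell field with a contact term. Non-summability also holds for Z(N) variables with N large. Hence there are open sets of translation-invariant finite-state interactions, all of which are massless.

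## 1. Introduction

Fujita and Matsui [1] describe neurons and synapses by U(1) phases and arrive at a lattice Higgs gauge theory. Mean-field theory gives it three phases. The confinement and Higgs regions are accessible to convergent expansions [2]. The third is the Coulomb phase, which they interpret as learning without recall.

They point out that in three dimensions this phase may be an artifact, because of Polyakov's mechanism [3,4]. They also leave the microscopic theory open, and appeal to universality among models with local U(1) symmetry. This suggests a question. In four dimensions, where a Coulomb phase does exist, how much does it depend on the form of the energy, and does it need the symmetry at all?

Existence of the phase was proved by Guth [5] and by Fröhlich and Spencer [6], who also treated Z(N) and Higgs models. See [7] for a review and [8] for a scaling limit. These works concern special actions, for which duality or correlation inequalities are available.

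Förster, Nielsen and Ninomiya [9] argued that the photon stays massless when gauge symmetry is weakly broken, since averaging over gauge transformations restores the symmetry. Hastings and Wen [10] conjectured, for a quantum Hamiltonian, that no small translation-invariant perturbation gives the photon a mass; see also [11]. Thorngren [12] recently used gauge averaging to prove stability of the memory in the three-dimensional Z(2) model.

For U(1), gauge averaging does not finish the argument. It leaves an action with loops of all sizes and arbitrary signs. Moreover, a term as simple as $\varepsilon\sum_p\sin\theta_p$ acts as a uniform magnetic field. It changes the energy of a monopole loop in proportion to its area, whereas the cost of the loop is proportional to its length. A background flux must cancel the renormalized value of this field exactly.

We prove the statement of [9] for translation-invariant perturbations of the Wilson action. No internal symmetry is assumed. Our results concern the Euclidean lattice model, not quantum Hamiltonians.

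The proof is a renormalization group in the tradition of [13–15]. The recursive large-field weights and the tuning of the Gaussian measure are modelled on Adams, Buchholz, Kotecký and Müller [16]. Polynomial finite-range decompositions are due to Bauerschmidt [17], and the treatment of a test function as a local defect resembles that in [18]. The added ingredient is the handling of compactness. Monopoles are kept as explicit variables, and each group of them is summed only at a scale where its field has become weak. Rapidly growing scale ratios keep the estimates short.

Sect. 2 defines the model and states the results. Sect. 3 constructs the renormalization group, and Sect. 4 derives the theorems. Sect. 5 lists what remains open.

## 2. Gauge Model

### 2.1. Energy and Perturbations

Let $\Lambda=(\mathbb Z/L\mathbb Z)^4$, with $L$ a power of two. Each site carries a neuron $S_x\in U(1)$, and each link a synapse $J_{x\mu}=e^{i\theta_{x\mu}}$. Lattice forms are regarded as vector-valued functions of their base point, so a 2-form has six components. We write $(\cdot,\cdot)$ for the standard inner product, $d$ for the exterior derivative, $d^*$ for its adjoint, and $\theta_p=(d\theta)_p$. Distances are measured in the maximum norm.

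The energy of [1] is
$$E=-c_1\sum_{x,\mu}{\rm Re}\,\bar S_{x+\mu}J_{x\mu}S_x-c_2\sum_p\cos\theta_p-c_3\sum_{x,\mu}\sum_b{\rm Re}\,\bar S_{x+\mu}J_bS_x ,$$
where $J_b$ is the product along a three-link bypath $b$ from $x$ to $x+\mu$. We study the more general measure
$$\mu_L\propto\exp\Big(\beta\sum_p\cos\theta_p-V(S,J)\Big)\,dS\,dJ,\qquad V=\sum_YV_Y .\tag{1}$$
Here $Y$ runs over the finite connected subsets of $\mathbb Z^4$, modulo $L\mathbb Z^4$. The term $V_Y$ is any real function of the neurons in $Y$ and the synapses joining them. The family $(V_Y)$ is translation invariant. Put
$$\|V\|_{\kappa,r}=\sum_{Y\ni0}\kappa^{|Y|}\|V_Y\|_{C^r},$$
with derivatives measured as multilinear forms for the maximum norm of the angles. A *limit state* is a weak limit point of $\mu_L$ as $L\to\infty$.

### 2.2. Stability of the Coulomb Phase

Let $O_p=\sqrt\beta\sin\theta_p$. For a form $\alpha$ on $\mathbb R^4$, define the lattice form $\alpha_\ell(x)=\ell^{-1}\alpha(x/\ell)$.

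**Theorem 1.** *There are an absolute constant $\kappa$ and a sequence $\ell_k\to\infty$ with the following property. Let $\beta\ge\kappa$ and $\|V\|_{\kappa,3}\le1$, and let $\mu$ be a limit state.*

*(a) For some plaquette $p$,*
$$\sum_{p'}\big|{\rm Cov}_\mu(\sin\theta_p,\sin\theta_{p'})\big|=\infty .$$

*(b) There are $6\times6$ matrices $Q,T,\Theta$, within $10^{-3}$ of $1,1,0$ respectively, such that for every smooth compactly supported 1-form $\alpha$ and 3-form $\gamma$,*
$$\lim_{k\to\infty}\log\mu\big(e^{(h_k,O)}\big)=\frac12\int_{\mathbb R^4}\big(d\alpha\cdot Q\,d\alpha+h\cdot\Theta h\big).\tag{2}$$
*Here $h_k=T^{-1}(Q\,d\alpha_{\ell_k}+d^*\gamma_{\ell_k})$ and $h=T^{-1}(Q\,d\alpha+d^*\gamma)$.*

The first term in (2) is that of a free Maxwell field with dielectric tensor $Q$. The second is a contact term. The theorem covers the energy $E$ with $c_2$ large and $c_1,c_3$ small, of either sign, in units of the temperature. One may add weak fields acting on the neurons, a mass term for the synapses, or terms odd in the angles.

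**Theorem 2.** *Let $\beta\ge\kappa$, and assume one of the following.*

*(i) The $V_Y$ are bounded and measurable, and $\|V\|_{\kappa,0}\le\beta^{-3}$.*

*(ii) Neurons and synapses take values in Z(N), where $N\ge N_0(\beta)$, and $\|V\|_{\kappa,0}\le\beta^{-3}/2$.*

*Then in every limit state there are bounded local functions $f,f'$ with $\sum_x|{\rm Cov}(f,f'_x)|=\infty$, where $f'_x$ is the translate of $f'$ by $x$.*

### 2.3. Photons and Monopoles

Following [9], let $W(\theta)$ be the average of $e^{-V}$ over the neurons and over all gauge transformations of $\theta$. Replacing $e^{-V}$ by $W$ does not change the law of the plaquette angles.

Choose a smooth $\chi\ge0$, supported in $[-3.2,3.2]$, with $\sum_{m\in\mathbb Z}\chi(t+2\pi m)=1$. Let $g=2\pi\sqrt\beta$, and let $n$ be a $g\mathbb Z$-valued 2-form. Put
$$A=\sqrt\beta\,\theta,\qquad F=dA+n,\qquad f=F/\sqrt\beta,\qquad q=dn .$$
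The 3-form $q$ is the monopole current. We write $|q|=\|q\|_1/g$. Define $k_p$ by
$$1+k_p=\chi(f_p)\exp\big\{\beta(\tfrac12f_p^2-1+\cos f_p)+h_p\sqrt\beta\,(\sin f_p-f_p)\big\}.$$
Then $\mu_L(e^{(h,O)})=\mathcal Z(h)/\mathcal Z(0)$, where
$$\mathcal Z(h)=\sum_n\int_{[0,g)^{\rm links}}dA\;e^{-\frac12(F,F)+(h,F)}\,W\prod_p(1+k_p).\tag{3}$$

We treat the source $h$ as a second, non-fluctuating field. For $\psi=(\Phi,h):\Lambda\to\mathbb R^{12}$, let $\mathcal H$ be the space of real polynomials
$$H(X;\psi)=\sum_{x\in X}\Big(e+\sum_{|s|\le2}a_s\cdot\nabla^s\psi(x)+\psi(x)\cdot\sigma\psi(x)\Big),\qquad\sigma=\sigma^{\rm t},$$
where $s$ is a multi-index and $\nabla$ is the forward difference. A small $H_0\in\mathcal H$, to be chosen later, defines
$$\tau=-a_0^{\Phi},\qquad Q=1+2\sigma_{\Phi\Phi},\qquad T=1-2\sigma_{\Phi h},\qquad\Theta=-2\sigma_{hh}.$$
The constant 2-form $\tau$ is the background flux. Put $\Phi=F-\tau$ and $\langle\Phi,\Phi'\rangle=(\Phi,Q\Phi')$. If $h$ has zero sum, then
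$$-\tfrac12(F,F)+(h,F)=-\tfrac12\langle\Phi,\Phi\rangle+(Th,\Phi)+\tfrac12(h,\Theta h)+H_0(\Lambda;\psi)+{\rm const}.\tag{4}$$

From now on 2-forms carry the product $\langle\cdot,\cdot\rangle$, and other forms the standard one. Let $d^\dagger$ be the corresponding adjoint, $\Delta=dd^\dagger+d^\dagger d$, and $P$ the orthogonal projection on exact 2-forms. The operator $\Delta$ has range one, commutes with $d$ and $d^\dagger$, and has spectrum in $[0,20]$. At each momentum its eigenvalues are comparable to that of the scalar lattice Laplacian. We set $\Delta^{-1}=0$ on constants.

## 3. Renormalization Group

Constants $C$ are absolute. In particular they do not depend on $\kappa$, $\beta$, $L$ or the scale. The constant $\kappa$ is chosen large at the end.

### 3.1. Scales

Put
$$z_0=\kappa^{-1/2},\quad z_{j+1}=z_j^{1.01},\quad\delta_j=z_j^{1/200},\quad\ell_0=2^{10},\quad\ell_{j+1}=r_j\ell_j ,$$
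where $r_j$ is the power of two in $[z_j^{-1/20},2z_j^{-1/20})$. Then $\ell_j\ge z_0/z_j$, and $\sum_j\delta_j\to0$ as $\kappa\to\infty$. Let $j_*$ be the last $j$ with $16\ell_j\le L$.

With $t=20\sin^2\vartheta$ and $m_i=\ell_i/2^{10}$, define
$$R_j(t)=\prod_{i=1}^j\Big(\frac{\sin m_i\vartheta}{m_i\sin\vartheta}\Big)^{20}.$$
This is a polynomial of degree at most $\ell_j/50$. We have $R_0=1$, $R_j(0)=1$ and
$$0\le R_{j+1}\le R_j\le C(1+\ell_j^2t)^{-10}\quad\text{on }[0,20].\tag{5}$$
We write $R_j$ for $R_j(\Delta)$. Put $D_j=R_j-R_{j+1}=\Gamma_j\Delta$. Then $\Gamma_j\ge0$ is again a polynomial in $\Delta$.

The field at scale $j$ is $\psi=(\Phi_j,h)$, where $\Phi_j=dA+R_jn-\tau$. Call $Z(A,n,h)$ *$j$-invariant* if it is unchanged by
$$(A,n)\mapsto(A+d\varphi+R_jm,\ n-dm)$$
for real 0-forms $\varphi$ and $g\mathbb Z$-valued 1-forms $m$.

Fix lattice forms $\alpha,\gamma$, and let $h=T^{-1}(Q\,d\alpha+d^*\gamma)$. For $j$-invariant $Z$ define
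$$\mathbb E_j[Z]=\sum_{[n]}e^{-\frac12\langle n-\tau,\,R_j(1-P)(n-\tau)\rangle+(\gamma,q)}\;{\rm E}\,Z\big(\omega+\alpha+\xi_j-R_j\Delta^{-1}d^\dagger n,\ n,\ h\big).$$
The sum is over $n$ modulo the forms $dm$. The 1-form $\xi_j$ is centered Gaussian with covariance $R_j\Delta^{-1}$, and $\omega$ is a constant 1-form, uniform in $[0,g)^4$. By invariance, the choice of representatives does not matter.

Insert (4) in (3), and use $(Th,\Phi)=\langle d\alpha,\Phi\rangle+(\gamma,q)$. The sum over $m$ unfolds the range of $A$. Completing the square gives
$$\mathcal Z(h)={\rm const}\cdot e^{\frac12\langle d\alpha,d\alpha\rangle+\frac12(h,\Theta h)}\,\mathbb E_0[Z_0],\qquad Z_0=e^{H_0(\Lambda)}\,W\prod_p(1+k_p).\tag{6}$$

Since $D_j(1-P)=d^\dagger\Gamma_jd$, we have $\mathbb E_j[Z]=\mathbb E_{j+1}[I_jZ]$, where
$$I_jZ(A,n,h)=e^{-\frac12(q,\Gamma_jq)}\,{\rm E}\,Z(A+\xi-\Gamma_jd^\dagger n,\ n,\ h)\tag{7}$$
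and $\xi$ has covariance $\Gamma_j$. The function $I_jZ$ is $(j+1)$-invariant, because $R_{j+1}m+\Gamma_jd^\dagger dm$ differs from $R_jm$ by an exact form. Inside the expectation (7),
$$\Phi_j=\Phi_{j+1}+d\xi+d^\dagger\Gamma_jq .\tag{8}$$

### 3.2. Large Fields

For a set of sites $X$ let
$$M_j^X(\psi)=\sum_{x\in X}\sum_{|s|\le7}\ell_j^{2|s|}|\nabla^s\psi(x)|^2 .$$
On a cube of side comparable to $\ell_j$, the discrete Sobolev inequality bounds $\ell_j^{2+|s|}|\nabla^s\psi|$ by $CM_j^{1/2}$ for $|s|\le3$.

Adding a 2-form to $\psi$ will mean adding it to $\Phi$. Starting from $w_0^X=\sum_{x\in X}(0.35|\Phi(x)|^2+200|h(x)|^2)$, define
$$v_j^X=w_j^X+\delta_jM_j^X,\qquad\hat v_j^X(\psi)=\sup_y\big\{v_j^X(\psi+D_j^{1/2}y)-\tfrac12\langle y,y\rangle\big\},\qquad w_{j+1}^X=\hat v_j^X+\delta_jM_{j+1}^X .$$

**Lemma 1.** *These are nonnegative quadratic forms. They increase with $X$ and depend only on $\psi$ within distance 7 of $X$. Moreover:*

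*(a) $v_j^X\le CM_j^X$, and both $v_j^X(D_j^{1/2}y)$ and $v_j^X(R_j^{1/2}y)$ are at most $0.4\langle y,y\rangle$.*

*(b) $w_j^{X\cup X'}=w_j^X+w_j^{X'}$ if ${\rm dist}(X,X')\ge\ell_j$.*

*(c) If $X$ has $N_X\ell_j^4$ sites, then for every 3-form $q$,*
$$e^{-\frac12(q,\Gamma_jq)}\,{\rm E}\exp v_j^X(\psi+d\xi+d^\dagger\Gamma_jq)\le C^{N_X}\exp\hat v_j^X(\psi).$$

*The same holds for the enlarged weights, obtained by multiplying $w_0$ and all the terms $\delta M$ by $1.1$. These are at least $1.1$ times the original weights.*

*Proof.* Unrolling the recursion gives
$$v_j^X(\psi)=\sup_{y_0,\dots,y_{j-1}}\Big\{\mathcal T(\psi,y)-\tfrac12\sum_i\langle y_i,y_i\rangle\Big\},\qquad\mathcal T=w_0^X(\psi_0)+\sum_{i\le j}(\delta_{i-1}+\delta_i)M_i^X(\psi_i).$$
Here $\delta_{-1}=0$ and $\psi_i=\psi+\sum_{i\le k<j}D_k^{1/2}y_k$.

Take $\psi=D_j^{1/2}y_j$ or $\psi=R_j^{1/2}y_j$. Each $\psi_i$ is then the image of $y=(y_0,\dots,y_j)$ under an operator $\mathcal L$ with $\mathcal L\mathcal L^\dagger\le R_i$. Hence $\langle\psi_0,\psi_0\rangle\le|y|^2$, and $M_i^\Lambda(\psi_i)\le C|y|^2$ by (5). It follows that $1.1\,\mathcal T\le0.4|y|^2$ for large $\kappa$. This proves finiteness and the last two bounds of (a).

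For general $\psi$, the triangle inequality gives $\mathcal T(\psi,y)^{1/2}\le\mathcal T(\psi,0)^{1/2}+\sqrt{0.4}\,|y|$. Since $\mathcal T(\psi,0)\le CM_j^X(\psi)$, the first bound of (a) follows.

Let $y$ be a standard Gaussian vector in any subspace of 2-forms, and let $v=v_j^X$. Completing the square,
$${\rm E}\,e^{v(\psi+D_j^{1/2}y)}={\rm E}\,e^{v(D_j^{1/2}y)}\,\exp\sup_y\big\{v(\psi+D_j^{1/2}y)-\tfrac12\langle y,y\rangle\big\},\tag{9}$$
with the supremum over that subspace. By (a) and (5), the first factor is at most $\exp\big(C\,{\rm E}\,v(D_j^{1/2}y)\big)\le C^{N_X}$.

On the full space, $D_j^{1/2}y$ has dependence range at most $\ell_{j+1}/50$. So (9) gives (b) by induction.

On the exact forms, $D_j^{1/2}y$ has the law of $d\xi$. Also $d^\dagger\Gamma_jq=D_j^{1/2}y'$ with $y'=\Gamma_j^{1/2}\Delta^{-1/2}d^\dagger q$. This $y'$ is orthogonal to the exact forms, and $\langle y',y'\rangle\le(q,\Gamma_jq)$. Thus (9) gives (c). The last assertion follows from the supremum formula. ∎

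### 3.3. Polymers

Pave $\Lambda$ by nested cubes of side $\ell_j$, called $j$-blocks. A *polymer* $X$ is a union of $j$-blocks, connected when corner contacts are allowed. Its number of blocks is $|X|$.

An *activity* at scale $j$ is a family of real $j$-invariant functions $K(X;A,n,h)$, of class $C^3$ in $(A,h)$, with three properties:

1. $K(X)$ depends only on $A,n,h,q$ in $X$.
2. $K(X)=0$ unless $X\cap{\rm supp}\,q$ is at distance at least $\ell_j/2$ from $X^c$.
3. $K$ is covariant under translations by $\ell_j\mathbb Z^4$.

Here $h$ is an arbitrary 2-form. For $H\in\mathcal H$ put
$$[H,K]_j=e^{H(\Lambda;\psi)}\sum_{\mathcal X}\mathbf 1\Big\{{\rm supp}\,q\subset\bigcup_{X\in\mathcal X}X\Big\}\prod_{X\in\mathcal X}K(X),$$
where $\mathcal X$ runs over the sets of mutually non-touching polymers.

A direction $u=(A',h')$ has norm
$$\|u\|_j=\ell_j^2\max\Big\{L^{-1}\|A'\|_\infty,\ \max_{|s|\le3}\ell_j^{|s|}\|\nabla^s(dA',h')\|_\infty\Big\}.$$
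At a given configuration, let $|G|_j$ be the sum over $0\le i\le3$ of $1/i!$ times the norm of the $i$-th derivative of $G$. This is submultiplicative, and $|G|_{j+1}\le|G|_j$.

Set $\lambda_0=1/50$ and $\lambda_{j+1}=\lambda_j-\delta_j$, so that $\lambda_j\ge1/100$. Define
$$\|K(X)\|_j=\sum_{q}e^{\lambda_j\beta|q|}\sup_{dn=q\text{ on }X}|K(X)|_j\,e^{-w_j^X(\psi)},\qquad\|H\|_j=\ell_j^4|e|+\sum_s\ell_j^{2-|s|}|a_s|+|\sigma| .$$
The first sum is over currents on $X$. We note that
$$\|H\|_j\le\|H\|_{j+1},\qquad|H(B)|_j\le C\|H\|_j\,(1+M_j^B)\quad\text{for a $j$-block }B.\tag{10}$$
Let $\eta=10^{-6}$. Call $K$ *small* if $\|K(X)\|_j\le z_j^{1+\eta|X|}$ for all $X$.

**Lemma 2.** *Assume the hypotheses of Theorem 1 and $\|H_0\|_0\le z_0$. Then $Z_0=[H_0,K_0]_0$ with $K_0$ small.*

*Proof.* Expand $\prod_p(1+k_p)$ and $\prod_Y(1+(e^{-V_Y}-1))$. Add to each term the list of elementary 3-cubes where $q\ne0$. Each factor or cube occupies a connected set $Y$ of sites. Its *hull* is the union of the 0-blocks that meet $Y$ and of their neighbors. It has at most $81|Y|$ blocks.

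Group each term by the connected components of the union of the hulls. The average over neurons and gauge transformations factorizes over these components. Summing the terms with a given component $X$ defines $K_0(X)$.

For $|f|\le3.2$ we have $1-\cos f\ge0.19f^2$. So the exponent in $1+k_p$ is at most $0.31F_p^2+2|h_pF_p|\le0.32F_p^2+100h_p^2$. When $|F_p|,|h_p|\le\beta^{1/10}$, we have $\chi=1$, and the exponent and its first three derivatives are at most $C\beta^{-1}(1+|F_p|+|h_p|)^4$. These two bounds give
$$|k_p|_0\le C\beta^{-1}\exp(0.33\Phi_p^2+200h_p^2).$$

At scale 0 we have $d\Phi=q$, and $\|d\|^2\le16$. The unused part of the weight therefore satisfies $0.02\sum_X|\Phi|^2\ge2\lambda_0\beta|q|$. After summation over its charge, each charged cube contributes at most $z_0^2$.

When differentiating $K_0(X)$ in a direction of norm one, we may assume $|A'|\le C|X|$ on $X$. If $X$ fits in a cube of side $L/2$, use an axial gauge there. Otherwise $L\le C|X|$, and the bound is part of the norm. So the derivatives cost at most $C|X|^3$.

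Now remove $z_0^{3/2+162\eta|Y|}$ from the bound on each factor or cube. Since $\beta\ge\kappa=z_0^{-2}$ and $\|V\|_{\kappa,3}\le1$, what remains sums to at most $Cz_0^{0.4}$ over those containing a given site. Hence
$$\|K_0(X)\|_0\le C|X|^3z_0^{3/2+2\eta|X|}\exp(Cz_0^{0.4}|X|)\le z_0^{1+\eta|X|}.\qquad∎$$

### 3.4. Light Monopoles

Call a current $q\ne0$ *light* at scale $j$ if $g|q|^2\le z_j\ell_j^2$, and *heavy* otherwise. Since $\ell_j\ge z_0/z_j$ and $\beta\ge z_0^{-2}$,
$$\beta|q|\ge z_j^{-1/2}\quad\text{for heavy }q.\tag{11}$$

By property 2, the current in a polymer is closed. It is thus a sum of loops on the dual lattice. If it is light, the loops are much shorter than $\ell_j$. Fill each connected component within its bounding box, by a translation-covariant rule. This gives a $g\mathbb Z$-valued form $n_q$ with
$$dn_q=q,\qquad\|n_q\|_1\le Cg|q|^2\le Cz_j\ell_j^2 .$$

**Lemma 3.** *Let $\|H\|_j\le z_j$, and let $K$ be small. There is an activity $K'$, vanishing on light currents, with*
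$$\mathbb E_j[H,K]_j=\mathbb E_j[H,K']_j .$$
*It does not depend on $\alpha,\gamma$. With the weight $w_j^X+\frac12\delta_jM_j^X$ in place of $w_j^X$, the norm of $K'(X)$ is at most $C\|K(X)\|_j$.*

*Proof.* For a 2-form $\nu$ put
$$\mathcal E(\nu)=-\langle\nu,\Phi_j\rangle+(\nu,Th)-\tfrac12\langle\nu,R_j\nu\rangle .$$
The term of $\mathbb E_j[Z]$ with index $n+\nu$ equals the term with index $n$ for the function $e^{\mathcal E(\nu)}Z(A,n+\nu,h)$. Indeed, in the latter term
$$\Phi_j=d\alpha+d\xi_j+R_j(1-P)(n-\tau).$$
The factor $e^{-\langle\nu,d\xi_j\rangle}$ shifts $\xi_j$ by $-R_j\Delta^{-1}d^\dagger\nu$ and produces $e^{\frac12\langle\nu,R_jP\nu\rangle}$. Also $(\nu,Th)-\langle\nu,d\alpha\rangle=(\gamma,d\nu)$. The remaining terms complete the square in $n+\nu-\tau$.

Put $K'=K$ on heavy currents. When $dn=0$ on $X$, put
$$K'(X)=K(X)+\sum_{q\text{ light}}K(X;A,n+n_q,h)\,\exp\big\{\mathcal E(n_q)+H(\Lambda;\psi+R_jn_q)-H(\Lambda;\psi)\big\}.$$
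The supports of $n_q$ and $R_jn_q$ are at distance at least $\ell_j/4$ from $X^c$. So $K'$ is an activity, and adding $n_q$ has no effect on other polymers. For each $\mathcal X$, apply the identity above with $\nu$ equal to the sum of the $n_q$ over the polymers with light current. There are no cross terms, and the stated equality follows.

By (5) and Fourier transformation, $M_j^\Lambda(R_jn_q)$ and $\langle n_q,R_jn_q\rangle$ are at most $C\ell_j^{-4}\|n_q\|_1^2\le Cz_j^2$. The finite range of $R_j$ also gives $\|R_jn_q\|_1\le C\|n_q\|_1$.

With the Sobolev inequality, the exponent in $K'$ therefore has $|\cdot|_j\le Cz_j(1+M_j^X(\psi)^{1/2})$. By Lemma 1(a) and the Cauchy–Schwarz inequality, the same quantity bounds $w_j^X(\psi+R_jn_q)-w_j^X(\psi)$. Their sum is at most $C+\frac12\delta_jM_j^X(\psi)$. ∎

### 3.5. One Step

In this subsection $j<j_*$, and we write $z,\delta,r$ for $z_j,\delta_j,r_j$.

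A polymer is *short* if $|X|\le1/\eta$. Its *anchor* is its lexicographically first block. For a $j$-block $B$, let $B^*$ be the concentric cube of side $10\ell_j/\eta$. A field $\psi=(\Phi,h)$ on $B^*$ is *admissible* if $d\Phi=0$. For such a field put
$$\|\psi\|_i=\max_{|s|\le3}\sup_{B^*}\ell_i^{2+|s|}|\nabla^s\psi| .$$
For a function of admissible fields, define $|G|_i$ as before, using these norms for the directions.

**Lemma 4.** *There is a translation-covariant linear map $G\mapsto{\rm Loc}\,G\in\mathcal H$ with $\|{\rm Loc}\,G\|_j\le C|G|_j(0)$ and*
$$|G-({\rm Loc}\,G)(B)|_{j+1}(\psi)\le Cr^{-5}(1+\|\psi\|_{j+1})^3\sup_{0\le t\le1}|G|_j(t\psi).$$

*Proof.* Choose $e$ to match $G(0)$. Choose $\sigma$ to match the second derivative at 0 on constant fields. Choose the $a_s$ to match the first derivative at 0 on admissible polynomial fields of degree at most two.

For the last choice, use the Newton basis $\ell_j^{-2-|s|}\binom{x-x_B}{s}$, where $x_B$ is a corner of $B$. Extend the functional to all polynomial fields of degree at most two by orthogonal projection in this basis. The equations for $\ell_j^{2-|s|}a_s$ are then triangular, with unit diagonal and bounded entries. This proves the first bound.

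Let $u$ be admissible with $\|u\|_{j+1}\le1$. Then $\|u\|_j\le r^{-2}$. Subtracting $u(x_B)$ reduces this norm to $Cr^{-3}$. Subtracting the Newton polynomial of degree two reduces it to $Cr^{-5}$. That polynomial is admissible, since its forward differences are the Newton polynomials of those of $u$.

Thus, in directions of norm one at scale $j+1$, the first two derivatives of $G-({\rm Loc}\,G)(B)$ at 0 are at most $Cr^{-5}|G|_j(0)$. Its third derivative at $t\psi$ is at most $Cr^{-6}|G|_j(t\psi)$. Taylor's formula completes the proof. ∎

We apply Lemma 4 to
$$G_B=\sum_{X\text{ short, anchored at }B}{\rm E}\,K'(X;A+\xi,0,h).$$
By gauge invariance, this is a function of the admissible field $(dA-\tau,h)$ on the middle half of $B^*$.

Every admissible field arises there in this way: integrate it in an axial gauge, and cut the potential off smoothly inside $B^*$. Applied to directions, this construction increases the norm at scale $j$ by at most a constant factor. So the two meanings of $|G_B|_j$ are comparable. Lemmas 1 and 3 then give
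$$|G_B|_j\le Cz^{1+\eta}\exp\hat v_j^{B^*}(\psi).\tag{12}$$
By covariance, ${\rm Loc}\,G_B$ does not depend on $B$.

Let ${\rm E}_jH(\psi)={\rm E}\,H(\psi+d\xi)$. This changes only the coefficient $e$, and by at most $C\ell_j^{-4}|\sigma|$. Hence ${\rm E}_j$ and its inverse are bounded in $\|\cdot\|_j$.

**Lemma 5.** *Let $\|H\|_j\le z_j$, and let $K$ be small. Put $\tilde H={\rm E}_jH+{\rm Loc}\,G_B$. Then*
$$I_j[H,K']_j=[\tilde H,\tilde K]_{j+1}$$
*with $\tilde K$ small at scale $j+1$.*

*Proof.* **Expansion.** Take $e^{\tilde H(\Lambda)}$, evaluated at $(\Phi_{j+1},h)$, out of (7). Expand the rest in three kinds of *pieces*:
$$K'(X),\qquad e^{H(B;\Phi_j,h)}-1,\qquad e^{-\tilde H(B;\Phi_{j+1},h)}-1 .$$
The last two count as short pieces with $|X|=1$ and anchor $B$. We have $\|\tilde H\|_j\le Cz$. By (10), these two pieces are bounded by $Cz\delta^{-1}e^{\delta M_j^B/2}$. Their differences from $H(B)$ and $-\tilde H(B)$ are bounded by $Cz^2\delta^{-2}e^{\delta M_j^B/2}$.

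The *hull* of a short piece is the $(j+1)$-block containing its anchor, together with its 80 neighbors. For any other piece, take all $(j+1)$-blocks that it meets, together with their neighbors. Every piece is at distance at least $0.9\ell_{j+1}$ from the complement of its hull.

Since $\Gamma_j$ has range at most $\ell_{j+1}/50$, both the expectation and the factor $e^{-(q,\Gamma_jq)/2}$ split over the components of the union of the hulls. Define $\tilde K(U)$ as the sum of the contributions of the families whose hulls have union $U$ and whose polymers cover $U\cap{\rm supp}\,q$. This is an activity, and the identity holds.

By (8) and Lemma 1, the norm of the contribution of a family is at most the product, over its pieces, of
$$C^{|X|}z^{0.99+\eta|X|}\le z^{0.99+0.95\eta|X|}.\tag{13}$$
Indeed, the weights of the first two kinds of pieces add up to at most $v_j^Y$, where $Y$ is the union of the pieces. Lemma 1(c) turns this into $\hat v_j^Y\le\hat v_j^U$. The third kind adds at most $\delta M_{j+1}^U$.

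**Several pieces, or one that is not short.** A polymer is covered by a walk of $2|X|$ steps on $j$-blocks. Any $r$ consecutive steps meet at most 16 blocks of the next scale. So its hull has at most $1296+|X|/10$ blocks. Split the exponent in (13) as
$$\big(0.003+\tfrac15\eta|X|\big)+\big(0.687+\tfrac12\eta|X|\big)+\big(0.3+\tfrac14\eta|X|\big).$$

The first parts add up to at least $2\eta|U|$. For the families now considered, the second parts add up to at least $1.1$. There are at most $C^m$ polymers of size $m$ through a given block. So the third parts, summed over all families in $U$, give at most $\exp(Cr^4z^{0.3}|U|)\le e^{|U|}$. The total is at most
$$z^{1.1}(ez^{2\eta})^{|U|}\le\tfrac12z_{j+1}^{1+\eta|U|}.$$

**One short piece.** Now $U$ is a cube of 81 blocks, and a bound $z^{1.02}$ suffices.

If the piece carries a current, that current is heavy. Lowering $\lambda_j$ by $\delta/2$ already gains a factor $\exp(-\delta z^{-1/2}/2)$, by (11). This beats the $r^4$ choices of anchor.

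Suppose next that $q=0$ on $U$. Then $n=dm$ there for some $g\mathbb Z$-valued $m$. By invariance and locality we may take $n=0$, without changing $\psi$ on the cubes $B^*$ involved. The nonlinear parts of the two exponentials contribute at most $Cr^4z^2\delta^{-2}$. What remains is a sum, over $r^4$ anchors, of
$$({\rm E}_jH)(B)-\tilde H(B)+G_B=G_B-({\rm Loc}\,G_B)(B).\tag{14}$$
By the Sobolev inequality, $(1+\|\psi\|_{j+1})^3\le C\delta^{-3/2}\exp(\delta M_{j+1}^U)$. Lemma 4 and (12) now bound the norm of this sum by
$$Cr^4\cdot r^{-5}\delta^{-3/2}z\le z^{1.04}.\qquad∎$$

### 3.6. Background Flux and Dielectric Tensor

**Proposition 6.** *One can choose $H_0$ so that Lemmas 3 and 5, iterated from $(H_0,K_0)$, produce pairs $(H_j,K_j)$ with $\|H_j\|_j\le z_j$ and $K_j$ small for all $j\le j_*$, and with $H_{j_*}=0$.*

*Proof.* Consider the compact convex set of sequences $(H_j)_{j<j_*}$ with $\|H_j\|_j\le z_j$, and put $H_{j_*}=0$. Given such a sequence, $H_0$ fixes $\tau,Q,T$. Define $K_{j+1}$ as the activity $\tilde K$ obtained from $(H_j,K_j)$. All the $K_j$ are small, by Lemmas 2 and 5.

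Let $G_j$ be the function $G_B$ at step $j$, and set
$$H_j^{\rm new}={\rm E}_j^{-1}(H_{j+1}-{\rm Loc}\,G_j).$$
By (10) and (12), $\|H_j^{\rm new}\|_j\le C(z_{j+1}+z_j^{1+\eta})\le z_j$.

This map is continuous. It involves finitely many sums, products and Gaussian integrals of functions which, with three derivatives, are continuous in the fields and the parameters. The integrands are uniformly integrable, by Lemma 1 for the enlarged weights.

Brouwer's theorem gives a fixed point. At a fixed point, $\tilde H=H_{j+1}$ at every step. ∎

**Lemma 7.** *Let $\alpha=\gamma=0$. Let $K$ be small at scale $j_*$, for the original or the enlarged weights; property 3 is not required. Then*
$$\mathbb E_{j_*}[0,K]_{j_*}=\mathcal N+O(z_{j_*}^{1/2}),$$
*where $\mathcal N\ge e^{-C\beta}$ does not depend on $K$.*

*Proof.* Let $\mathcal N$ be the contribution of $\mathcal X=\emptyset$, for which $q=0$. For closed $n$, the form $(1-P)n$ is constant, and it ranges over $gL^{-2}\mathbb Z^6$. In four dimensions the generators of this lattice have norm comparable to $g$, whatever the value of $L$. The lattice point nearest to $\tau$ gives $\mathcal N\ge e^{-C\beta}$.

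For the other terms, put $y=R_{j_*}^{1/2}(1-P)(n-\tau)$. Apply (9) with $R_{j_*}$ in place of $D_j$, and use Lemma 1(a). The expectation of the weights of $\mathcal X$, multiplied by $e^{-\langle y,y\rangle/2}$, is at most
$$e^{-0.1\langle y,y\rangle}\prod_{X\in\mathcal X}C^{|X|}.$$

For fixed $q$, the constant part of $y$ runs once through a translate of the same lattice. So the sum over $[n]$ costs only a constant. There are at most $(16r_{j_*})^4$ blocks. The sum over nonempty $\mathcal X$ and their currents is therefore at most $Cr_{j_*}^4z_{j_*}\le z_{j_*}^{1/2}$. ∎

## 4. Phase Structure

### 4.1. The Maxwell Field

*Proof of Theorem 1(b).* Take the lattice forms $\alpha_{\ell_k},\gamma_{\ell_k}$ as the source, with $k$ large and $j_*>k$. Constants $C'$ may depend on $\alpha,\gamma$. The source is supported within $C'\ell_k$ of the origin, and
$$M_k^\Lambda(d\alpha_{\ell_k},h_k)\le C',\qquad|(\gamma_{\ell_k},q)|\le\tfrac12\delta_k\beta|q| .$$

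Run the flow of Proposition 6 up to scale $k$, including Lemma 3 at that scale. Then move the source from $\mathbb E_k$ into the integrand. This replaces $H_k(B)$ and $K'_k(X)$ by
$$H^\circ(B)=H_k(B;\Phi_k+d\alpha_{\ell_k},h_k),\qquad K^\circ(X)=e^{(\gamma_{\ell_k},\,q1_X)}K_k'(X;A+\alpha_{\ell_k},n,h_k).$$
From now on $\mathbb E_j$ has no source, and only $A$ is differentiated.

These functions equal their source-free versions unless $B$ or $X$ comes within $C'\ell_k$ of the origin. Every nonnegative quadratic form satisfies $v(\psi+u)\le1.1v(\psi)+11v(u)$. So, with the enlarged weights, they obey the bounds used in Lemma 5, up to a factor $C'$ and a loss of $\delta_k/2$ in $\lambda_k$. For large $k$, the spare powers of $z_k$ in that proof absorb $C'$.

We continue the flow with the same polynomials $H_j$, taken at $h=0$. The only part of the proof of Lemma 5 that changes is the cancellation (14). It may fail at a bounded number of anchors near the origin.

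At each such anchor, add to $\tilde H(B)$ a constant $e_B$ chosen so that the left side of (14) vanishes at $\Phi=0$. Then $|e_B|\le C'z_j$. A function that vanishes at 0 satisfies
$$|G|_{j+1}(\psi)\le Cr_j^{-2}(1+\|\psi\|_{j+1})\sup_{0\le t\le1}|G|_j(t\psi).$$
These anchors therefore contribute at most $C'r_j^{-2}\delta_j^{-3/2}z_j\le z_j^{1.04}$, and the new activity is small. It differs from the source-free one only on polymers that contain the origin.

Take the factors $e^{e_B}$ outside, apply Lemma 3, whose estimates do not use property 3, and repeat up to scale $j_*$. The extracted constants add up to at most $C'z_k$ in absolute value.

Lemma 7 now applies both to this flow and to the source-free flow. By (6),
$$\Big|\log\mu_L\big(e^{(h_k,O)}\big)-\tfrac12\langle d\alpha_{\ell_k},d\alpha_{\ell_k}\rangle-\tfrac12(h_k,\Theta h_k)\Big|\le C'z_k+e^{C\beta}z_{j_*}^{1/2}$$
for all large $L$.

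The matrices $Q,T,\Theta$ depend on $L$ but not on the source, and they lie within $Cz_0$ of $1,1,0$. Pass to a subsequence along which they converge and $\mu_L\to\mu$. Then let $k\to\infty$. The two inner products are Riemann sums for the right side of (2). ∎

### 4.2. Absence of a Mass

*Proof of Theorem 1(a).* We use only that $\mu$ is invariant under $2\mathbb Z^4$. Formula (2) holds for all real multiples of $(\alpha,\gamma)$. Hence the variance of $(h_k,O)$ tends to
$$\int\big(d\alpha\cdot Q\,d\alpha+h\cdot\Theta h\big).$$

Suppose all the sums in (a) were finite. Then this variance would also tend to $\int h\cdot\Xi h$, for a constant matrix $\Xi\ge0$.

Take $\alpha=0$ and $\gamma=u\,dx_\lambda\wedge dx_\mu\wedge dx_\nu$. Compress $u$ more and more in the direction $\lambda$. Then $h$ aligns, in relative $L^2$ norm, with $T^{-1}(dx_\mu\wedge dx_\nu)$. So the quadratic form $\Xi$ is at most $0.002$ on each of these six vectors. Since $\Xi\ge0$, this gives $\|\Xi\|\le0.02$.

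But for $\gamma=0$ and $d\alpha\ne0$, the limiting variance is at least $0.9\int|h|^2$. This is a contradiction. ∎

### 4.3. Rough Energies and Z(N) Networks

*Proof of Theorem 2.* (i) We smooth the perturbation by a local random map that preserves the measure (1) with $V=0$.

Given $\theta'$, first apply a uniform gauge transformation. Divide the links into eight classes, by direction and by the parity of the base point. Resample the classes in turn from their conditional laws for $V=0$. Two links of one class never share a plaquette, so each class is resampled independently. Call the result $\theta$, and put
$$W(\theta')={\rm E}\big[e^{-V(S,\theta)}\mid\theta'\big],$$
with independent uniform neurons $S$.

The map has range much smaller than $\ell_0$, so the expansion in Lemma 2 factorizes as before. Every link is resampled. Hence $\theta'$ enters the average of the $V$-factors in $X$ only through at most $C|X|$ smooth positive densities. Their logarithms have derivatives at most $C\beta$.

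Three derivatives of this average thus cost at most $C\beta^3|X|^6$, whether or not $V$ is smooth. The hypothesis on $V$ pays for $\beta^3$. So Lemma 2 holds for this $W$.

This $W$ is invariant under $2\mathbb Z^4$, which suffices for all of the preceding arguments. Therefore Theorem 1(a) holds for the law of $\theta'$ in the joint measure weighted by $e^{-V(S,\theta)}$.

In that joint measure, $(S,\theta)$ has law $\mu_L$. Given $(S,\theta)$, the field $\theta'$ is produced by the reversed sequence of local moves. So $f_p(\theta)={\rm E}[\sin\theta'_p\mid\theta]$ is continuous and local. Beyond a fixed distance,
$${\rm Cov}(f_p,f_{p'})={\rm Cov}(\sin\theta'_p,\sin\theta'_{p'}).$$
Up to translations there are finitely many functions $f_p$. This proves (i).

(ii) Round U(1) variables to the nearest element of Z(N), and assign them the energy of their rounded values. The rounded variables then have the Z(N) law. The rounding errors are uniform and independent, of each other and of the rounded variables.

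The resulting U(1) model has the form (1), with a perturbation of norm at most $\|V\|_{\kappa,0}+C\kappa^4\beta/N$. For large $N$, part (i) applies. Averaging $f$ and $f'$ over the rounding errors gives local functions of the Z(N) variables with the same distant covariances. ∎

## 5. Discussion

In four dimensions, the Coulomb phase of the gauged network contains a full neighborhood of the weakly coupled Wilson action in the space of translation-invariant interactions. In this region the universality invoked in [1] holds without its hypothesis of exact gauge symmetry. The unknown microscopic terms enter the limit (2) only through the matrices $Q,T,\Theta$. By Theorem 2(ii), masslessness does not even require continuous variables. We know of no earlier proof that an open set of finite-state interactions, without hard constraints, is massless.

Translation invariance is used in Proposition 6, where a single constant $\tau$ cancels the force on large monopole loops. We expect that a slowly varying odd perturbation can pull such loops out of the vacuum, but we have not proved this.

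The constant $\kappa$ is extremely large. Nothing is claimed here about three dimensions, or about the time evolution of learning and recall.

Several problems remain.

- Extend (2) to all scales and all tori, and find the pointwise asymptotics of the correlations.
- Treat the quantum Hamiltonians of [10] without internal symmetries. There one expects a complex tensor $Q$, which our Gaussian measures do not allow.
- Decide whether the phase survives quenched random perturbations that are odd in the angles.
- Determine how long the massless modes retain information under the Langevin dynamics of [1].
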